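\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dist}{\mathsf{Dist}_\infty}
\newcommand{\Jr}{J^{\sf ref}}
\newcommand{\Jw}{J^{\sf wall}}
\newcommand{\eps}{\epsilon}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf\em #1:}}

\title{Log-Concave Sampling in Multiplicative Distance:\\ Subquadratic Algorithms and Pure Differential Privacy}
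\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To implement the exponential mechanism with pure differential privacy, one needs a sampler whose output density is within a factor $e^{\pm\alpha}$ of the target at every point. Bassily, Smith and Thakurta gave a polynomial-time sampler of this kind for log-concave distributions on convex sets in $\re^p$. Later algorithms use $\tilde O(p^3)$ function evaluations on well-rounded inputs.

We give a sampler that makes $\tilde O((p+M)\sigma)$ subgradient queries in expectation. Here $M$ is the range of the log-density, and $\sigma\ge1$ is a transport scale that is at most the ratio of the diameter to the inradius. It needs neither smoothness nor a warm start. The bound is $\tilde O(p^{3/2})$ for isotropic convex bodies. It is $\tilde O(p^{5/4})$ for near-isotropic log-concave distributions if the density only has to be bounded from above. For a Gaussian restricted to a well-rounded convex set it is $\tilde O(p)$, which we show is optimal up to logarithmic factors. As an application, $\tilde O(p+\eps n)$ subgradients of the empirical loss give the optimal $(\eps,0)$-private excess risk $O(p/\eps)$. We also show that exact sampling is possible in expected polynomial time.

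The sampler is a randomized billiard. We prove that it is hypercontractive on a time scale linear in $\sigma$, using a single optimal transport map in space-time.
\end{abstract}

\section{Introduction}

Sampling from a log-concave distribution is a basic primitive in statistics, optimization and geometry. Samplers are usually analyzed in total variation distance, which ignores events of very small probability. Pure differential privacy constrains the probability of every event, so it calls for a stronger guarantee. Bassily, Smith and Thakurta~\cite{BST14} met this difficulty in their optimal algorithm for private convex empirical risk minimization (ERM). They resolved it with a grid walk that converges in \emph{multiplicative distance},
\[
\Dist(\hat\mu,\mu)=\sup_\theta\left|\log\frac{d\hat\mu}{d\mu}(\theta)\right|.
\]
In this paper, we show that on well-rounded inputs this guarantee can be had with far fewer than $p^2$ first-order queries.

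\paragraph{Problem formulation.}
We are given convex $L$-Lipschitz functions $f,\phi:\re^p\to\re$, where $L\ge1$, and a point $\theta_0$ of the bounded set $\C=\{\phi\le0\}$. The target is the distribution $\mu\propto e^{-f}\mathbf 1_{\C}$. A \emph{query} at $\theta$ returns the value and a subgradient of each of $f$ and $\phi$. We assume the following, for known $M\ge0$ and $\sigma\ge1$.
\begin{enumerate}
\item[(A1)] $\C$ contains a unit ball, whose center $\theta_c$ need not be known, and $\phi\ge\dist(\cdot,\C)$ outside $\C$.
\item[(A2)] $\max_\C f-\min_\C f\le M$.
\item[(A3)] $W_2^2(\rho,\mu)\le\sigma^2\left(1+\KL(\rho\|\mu)\right)$ for every distribution $\rho$.
\end{enumerate}
A projection oracle for $\C$, which \cite{BST14} also assume, implements $\phi=\dist(\cdot,\C)$. We allow exact real arithmetic and exact draws from standard one-dimensional distributions.

\paragraph{Motivation.}
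An algorithm is $\eps$-differentially private~\cite{DMNS06} if its output distributions on any two data sets that differ in one record are within multiplicative distance $\eps$. Suppose that an ideal $\eps$-private algorithm samples from a log-concave density, as the exponential mechanism~\cite{MT07} does for a convex score. A sampler with $\Dist\le\alpha$ then gives an $(\eps+2\alpha)$-private implementation. A total variation bound gives no finite value of $\eps$.

\paragraph{Setting parameters.}
The unit ball in (A1) fixes the unit of length. Assumption (A3) always holds with $\sigma$ equal to the diameter $D$ of $\C$. It also holds with $\sigma=O(1)$ if $f$ is $1$-strongly convex on $\C$, and with $\sigma=\tilde O(\sqrt D)$ if $\mu$ has bounded covariance (Lemma~\ref{lem:sigma}). For accuracy $\alpha\in(0,1/10]$ we put $N=(p+M)\sigma L/\alpha$, and $\tilde O(\cdot)$ hides powers of $\log N$.

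\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.15in}||p{2.05in}|p{1.5in}|}
\hline
Target & Earlier bounds (evaluations) & This work (first-order)\\
\hline\hline
Uniform on an isotropic convex body & $p^3$, one-sided \cite{KZ25} & $p^{3/2}$\\
\hline
Near-isotropic log-concave & $p^3$, one-sided \cite{KV25a};\newline $p^{2.75}$, total variation \cite{KV25b} & $p^{5/4}$, one-sided\\
\hline
Standard Gaussian restricted to $\C$,\newline $\Ball\subseteq\C\subseteq O(\sqrt p)\Ball$ & $p^3$, one-sided \cite{KZ25} & $p$ (optimal)\\
\hline
Exponential mechanism for ERM,\newline excess risk $O(p/\eps)$ & $D^2p^3n^3\max\{p,\eps Dn\}$ \cite{BST14} & $p+\eps n$\\
\hline
\end{tabular}
\caption{Query bounds without a warm start, up to logarithmic factors. $\Ball$ is the unit ball. ``One-sided'' means $\hat\mu\le e^\alpha\mu$, which implies total variation distance at most $\alpha$. Unmarked entries bound $\Dist$.}
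\label{tab}
\end{table}

\subsection{Contributions}

\begin{thm}[Main theorem]\label{thm:main}
Under (A1)--(A3), there is an algorithm whose output distribution $\hat\mu$ satisfies $\Dist(\hat\mu,\mu)\le\alpha$. It makes $O((p+M)\,\sigma\log^4N)$ queries in expectation and uses $O(p)$ arithmetic operations per query.
\end{thm}

Table~\ref{tab} lists the consequences. The earlier algorithms need only function values, whereas ours needs subgradients. Every entry remains an improvement if a subgradient is charged as $p$ evaluations.

\paragraph{Billiard-based sampling.}
The sampler follows a particle that falls under gravity in the epigraph of $f$ and bounces off its boundary. Convexity lets us simulate each flight exactly with logarithmically many queries. There are $\tilde O(p+M)$ flights per unit of time. The particle keeps its momentum between bounces, so it mixes in time $\tilde O(\sigma)$, where the corresponding bound for a diffusion is $\sigma^2$.

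\paragraph{Space-time transport.}
A total variation bound can be turned into a multiplicative one by smoothing the output~\cite{MV22}. That requires error $e^{-\tilde\Theta(p+M)}$ and would cost us another factor of $p+M$. We avoid this factor by studying the trajectory conditioned on both of its endpoints. We transport the joint law of its time and position to equilibrium, and use the displacement as a test function. Collisions with the boundary contribute with a favorable sign, so no curvature or smoothness parameter appears.

\paragraph{Lower bound and exact sampling.}
When $\sigma=O(1)$ and $M=O(p)$, we show that $\Omega(p/\log p)$ queries are necessary even in total variation. We do not know whether $\tilde O(p)$ queries suffice for every isotropic distribution. We also show that $\alpha=0$ is achievable in expected polynomial time, although the polynomial is much larger than in Theorem~\ref{thm:main}.

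\subsection{Other Related Work}

Hardt and Talwar~\cite{HT10} obtained multiplicative guarantees for uniform distributions, and \cite{BST14} treated log-concave distributions using the walk of Applegate and Kannan~\cite{AK91}. Mangoubi and Vishnoi~\cite{MV22} achieved polylogarithmic dependence on $1/\alpha$. The closest results to ours that we know of are the cubic bounds of Kook and Zhang~\cite{KZ25} and Kook and Vempala~\cite{KV25a}. We borrow the lift to the epigraph from \cite{KV25a}, and the idea of interpolating between diameter and covariance from \cite{KV25b}. Dang and Liang~\cite{DL26} implement the proximal sampler with separation and subgradient oracles. Liu, Peng, Stepin and Tang~\cite{LPST26} study isotropic rounding, with a sampler that also uses bisection and boundary normals. Vempala~\cite{Vem26} proves a nearly quadratic lower bound for sampling with membership queries.

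Our dynamics are assembled from known parts: billiard walks~\cite{GP14}, the bouncy particle sampler~\cite{PW12,BVD18}, and resampling of the normal velocity at a bounce~\cite{MDS20}. The square-root speedup from momentum was proved in $L^2$ by Cao, Lu and Wang~\cite{CLW23}; see also Eberle and L\"orler~\cite{EL24}. For the underdamped Langevin diffusion, Lu~\cite{Lu26} proved it in relative entropy by pairing the velocity with an optimal transport displacement, and Li and Lu~\cite{LL26} proved hypercontractivity. We use the same kind of pairing. Testing a kinetic equation against a Brenier potential in space-time is an idea of Serre~\cite{Ser18}. Chen, Chewi, Rakhlin and Zhang~\cite{CCRZ26} simulate diffusions to obtain fast samplers for smooth potentials. Our contribution is a hypercontractive estimate for a nonsmooth jump process that can be simulated with few queries.

For private ERM, Lin, Wang, Ma and Wang~\cite{LWMW25} post-process noisy gradient descent to make it purely private. Their algorithm can be faster than ours, but it loses logarithmic factors in the risk and does not implement the exponential mechanism.

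\subsection{Additional Definitions}

We write $|\cdot|$ for the Euclidean norm, $W_2$ for the quadratic Wasserstein distance and $\KL$ for relative entropy. We use the following standard facts.
\begin{itemize}
\item \emph{Brenier--McCann theorem}~\cite{Bre91,McC97}. Let $m,m_0$ be probability densities, where $m$ has a finite second moment and $m_0$ is supported in a compact convex set $Y$. There is a finite convex function $\Phi$, with all subgradients in $Y$, whose gradient is a $W_2$-optimal map from $m$ to $m_0$. Its Alexandrov Hessian satisfies $m=m_0(\nabla\Phi)\det\nabla^2\Phi$, $m$-almost everywhere.
\item \emph{Nelson's inequality}~\cite{Nel73}. If $v,v'$ are standard Gaussian vectors with correlation $r\in[0,1]$, then $\E[h(v)h(v')]\le(\E|h(v)|^{1+r})^{2/(1+r)}$.
\item For $j,q>0$ and $y\in\re$, the function $\psi(j,q)=j\log(j/q)-j+q$ satisfies
\begin{equation}\label{eq:psi}
\psi(j,q)\ge(\sqrt j-\sqrt q)^2,\qquad jy\le\psi(j,q)+q(e^y-1).
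\end{equation}
\end{itemize}

\subsection{Organization of this Paper}

Section~\ref{sec:alg} gives the sampler and derives Theorem~\ref{thm:main} from one estimate, which Section~\ref{sec:hyper} proves. Section~\ref{sec:apps} treats isotropic distributions and private ERM. Section~\ref{sec:lower} gives the lower bound. Appendix~\ref{app:flight} explains how to simulate a flight, and Appendix~\ref{app:exact} gives the exact sampler.

\section{Billiards and Fast Sampling in Multiplicative Distance}\label{sec:alg}

Subtract a constant from $f$ so that $f(\theta_0)=0$. We first bound the diameter. Take $\theta_1,\theta_2\in\C$ at distance $D$. The uniform distributions on the sets $\theta_i+(\C-\theta_i)/4$ differ by a translation of length $3D/4$, and each is at most $4^pe^M\mu$. By (A3) and the triangle inequality, $D\le5\sigma\sqrt{p+M}$.

Fix a small absolute constant $c_0$, and then a sufficiently large absolute constant $C_0$. Set
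\[
B=C_0(p+M)\log N,\qquad \gamma=\frac{c_0}{\sigma},\qquad \beta=\frac1{4B},\qquad \Lambda=\frac\gamma\beta,\qquad r=1-2\beta,
\]
\[
\kappa=\frac{c_0\alpha}{800B^3\sigma L},\qquad h_0=\frac{\alpha\kappa}{BL},\qquad T=\frac{62}\gamma,\qquad \tau=3T\log B.
\]
Then $B\ge1/c_0$, $D\le\sigma\sqrt B$, and $\zeta:=(B+p+LD)\kappa\le c_0\alpha$.

\subsection{The Lifted Distribution}

Write $x=(\theta,z)\in\re^d$, where $d=p+1$, and define
\[
F(x)=\max\{\phi(\theta),\,f(\theta)/B-z\},\qquad K=\{F\le0\},\qquad V(x)=-B\log\left(1-\frac{F(x)_+}{\kappa}\right),
\]
with $V=\infty$ where $F\ge\kappa$. Thus $V$ is a thin convex wall around $K$. The set $K$ contains the unit ball centered at $x_c=(\theta_c,2)$.

Let $\nabla F$ be the subgradient obtained from a branch that attains the maximum, and let $\nabla V$ be the corresponding subgradient of $V$, taken to be zero on $K$. Inside the wall, (A1) gives $1\le|\nabla F|\le2L$, so $|\nabla V|\ge1/\kappa$. There we define the unit normal $\omega=\nabla F/|\nabla F|$. If the ball of radius $\eta$ around $y$ lies in $K$, then $F(y+\eta\omega(x))\le0<F(x)$, and convexity gives
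\begin{equation}\label{eq:sep}
\ip{x-y}{\omega(x)}\ge\eta .
\end{equation}
A state $\xi=(x,v)$ consists of a position and a velocity in $\re^d$. The stationary distribution will be
\[
\pi\propto\exp\left(-Bz-V(x)-|v|^2/2\right).
\]
Superscripts denote marginals. Let $Z=\int e^{-Bz-V}dx$ and $Z_0=\int_Ke^{-Bz}dx=\frac1B\int_\C e^{-f}$.

\begin{lem}\label{lem:pi}
We have $Z_0\le Z\le e^\zeta Z_0$. The image of $\pi^\theta$ under $\theta\mapsto\theta_c+(\theta-\theta_c)/(1+\kappa)$ is at most $e^\zeta\mu$. On the support of $\pi$ we have $|f|\le M+1\le B$ and $z\ge-2$. For $t\ge0$,
\[
\pi(V>t)\le2e^{-t},\qquad \pi(z>1+t)\le2e^{-Bt}.
\]
\end{lem}
\begin{proof}
Clearly $Z\ge Z_0$, so $\pi^x\le e^{-V}\tilde\pi$, where $\tilde\pi=Z_0^{-1}e^{-Bz}\mathbf 1_{F<\kappa}$. The $\theta$-marginal of $\tilde\pi$ is $e^{B\kappa-f}\mathbf 1_{\phi<\kappa}/\int_\C e^{-f}$. By (A1), the stated map sends $\{\phi<\kappa\}$ into $\C$. It has Jacobian $(1+\kappa)^{-p}$ and changes $f$ by at most $LD\kappa$. Hence the image of $\tilde\pi^\theta$ is at most $e^\zeta\mu$, and $\tilde\pi$ has mass at most $e^\zeta\le2$. This gives all the claims except those about $z$. These hold because, under $\tilde\pi$ and given $\theta$, the variable $z-f(\theta)/B+\kappa$ is exponential with rate $B$.
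\end{proof}

\subsection{The Algorithm}

The \emph{billiard process} has three kinds of motion.
\begin{enumerate}
\item \mypar{Flight} Between jumps, $\dot x=v$ and $\dot v=-Be_z$, where $e_z$ is the last coordinate vector.
\item \mypar{Bounce} At rate $\ip v{\nabla V(x)}_+$, the normal component $s=\ip v{\omega(x)}$ is replaced by an independent $s'<0$ with density $|s'|e^{-s'^2/2}$. The other components do not change.
\item \mypar{Refresh} At rate $\Lambda$, $v$ is replaced by $rv+\sqrt{1-r^2}\,g$, where $g$ is a fresh standard Gaussian vector.
\end{enumerate}

\begin{algorithm}[htb]
\caption{$\A_{\sf billiard}$: Log-Concave Sampling in Multiplicative Distance}
\begin{algorithmic}[1]
\REQUIRE Oracle for $f$ and $\phi$, a point $\theta_0\in\C$, parameters $L,M,\sigma$, accuracy $\alpha$.
\STATE Draw $\theta$ uniformly from $\theta_0+h_0\Ball$, $z$ uniformly from $[f(\theta)/B,(f(\theta)+1)/B]$, and $v\sim\mathcal N(0,I_d)$.
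\STATE Run the billiard process for time $t_*=2\tau(k+1)$, where $k=\lceil\log(1/\alpha)\rceil$.
\STATE Draw $y$ uniformly from the ball of radius $h_0$ around the final value of $\theta$.
\STATE If $y\in\C$, output $y$. Otherwise return to Step 1.
\end{algorithmic}
\end{algorithm}

To analyze the process, let $J(d\xi,d\xi')$ be $\pi(d\xi)$ times the rate of jumps from $\xi$ to $d\xi'$. Write $J=\Jw+\Jr$ for its bounce and refresh parts. The measure $\Jr$ is symmetric, with marginals $\Lambda\pi$. The first and second marginals of $\Jw$ are $\ip v{\nabla V}_+\pi$ and $\ip{-v}{\nabla V}_+\pi$. Since $|\nabla V|e^{-V}$ is bounded, $J$ is finite and has all moments.

In an integral against $J$, we write $h$ for $h(\xi)$ and $h'$ for $h(\xi')$. For a function of $(t,\xi)$, a dot denotes the derivative along flights, $\dot h=\partial_th+\ip v{\nabla_xh}-B\partial_{v_z}h$. Call $h$ \emph{admissible} if it is locally absolutely continuous along almost every flight in $\{F<\kappa\}$, and both $h$ and $\dot h/(1+|\nabla V|)$ grow at most polynomially.

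\begin{lem}[Evolution identity]\label{lem:evol}
Started from a distribution with bounded density relative to $\pi$, the process makes finitely many jumps in finite time. The distribution $\pi$ is stationary. Let $a_t\pi$ be the law at time $t$, and let $b_t(\xi)=\E[b(\xi_{t_1})\mid\xi_t=\xi]$ for a bounded function $b$ and $t\le t_1$. Then $\dot a\pi$ is the second marginal of $(a-a')J$, and $\dot b\pi$ is the first marginal of $(b-b')J$. For every admissible $\Psi$,
\begin{equation}\label{eq:evol}
\frac d{dt}\int\Psi\,ab\,d\pi=\int\dot\Psi\,ab\,d\pi+\int(\Psi'-\Psi)\,ab'\,dJ .
\end{equation}
\end{lem}
\begin{proof}
A flight cannot reach $\{F=\kappa\}$, because the integrated bounce rate diverges first. Flights preserve Lebesgue measure. So, along a flight, the Lebesgue density of the law changes by the inflow minus the outflow due to jumps. The density $\pi$ solves this forward equation, since $\dot\pi=-\ip v{\nabla V}\pi$ is the second marginal of $J$ minus the first.

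Suppose the initial law is at most $C\pi$. By induction on $i$ in the integrated forward equation, the part of the law that has made at most $i$ jumps is at most $C\pi$ at all times. The expected number of jumps per unit time is therefore at most $C\int dJ$. No mass is lost, and taking $C=1$ shows that $\pi$ is stationary.

The formula for $\dot a$ is the forward equation for $a\pi$. The formula for $\dot b$ follows by conditioning on the first jump. In particular, $a$ and $b$ are admissible. For admissible $h$, integrating $h\pi$ along flights gives $\frac d{dt}\int h\,d\pi=\int\dot h\,d\pi+\int(h'-h)\,dJ$. Take $h=\Psi ab$. The terms integrated against $J$ add up to
\[
\Psi'b'(a-a')+\Psi a(b-b')+\Psi'a'b'-\Psi ab=(\Psi'-\Psi)ab'.\qedhere
\]
\end{proof}

In the rest of this section, a \emph{density} is a probability density relative to $\pi$, and norms of functions are taken with respect to $\pi$. Let $P$ be the operator that advances a density by time $2\tau$. The following estimate is the core of the paper. It says that one such period of the process nearly decorrelates any two events of probability at least $e^{-B}$.

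\begin{prop}[Hypercontractivity]\label{prop:hyper}
For all densities $a,b\le e^B$, we have $\int b\,Pa\,d\pi\le1.01$.
\end{prop}

Theorem~\ref{thm:main} follows from the next two theorems after dividing $\alpha$ by a constant.

\begin{thm}[Distance guarantee]\label{thm:dist}
The output of $\A_{\sf billiard}$ satisfies $\Dist(\hat\mu,\mu)=O(\alpha)$. Each pass through Steps 1--4 produces an output with probability $\Omega(1)$.
\end{thm}
\begin{proof}
Both $P$ and its adjoint $P^*$ are Markov operators that preserve $\pi$-integrals. Let $a\le e^{B/4}$ be a density. The set $E=\{Pa>1.01\}$ has $\pi(E)<e^{-B}$, since otherwise $b=\mathbf 1_E/\pi(E)$ would contradict Proposition~\ref{prop:hyper}. Hence $\|Pa\|_2^2\le1.01+e^{-B/2}$. The same argument applies to $P^*$, so
\begin{equation}\label{eq:fifth}
\|Pa-1\|_2\le1/5,\qquad\|P^*a-1\|_2\le1/5 .
\end{equation}
Now let $a,b\le e^{B/16}$ be densities, and put $g_i=P^ia-1$. If $\|g_i\|_1\ge2e^{-3B/16}$, then the normalized positive and negative parts of $g_i$ are densities bounded by $e^{B/4}$. In this case \eqref{eq:fifth} gives $\|g_{i+1}\|_2\le\|g_i\|_1/5\le\|g_i\|_2/5$. Otherwise, $\|g_{i+1}\|_2^2\le\|g_i\|_1\|g_i\|_\infty\le2e^{-B/8}$. As $\|g_1\|_2\le1/5$, we get $\|g_k\|_2\le\max\{5^{-k},2e^{-B/16}\}\le\alpha$. Therefore
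\begin{equation}\label{eq:pair}
\left|\int b\,P^{k+1}a\,d\pi-1\right|=\left|\int(P^*b-1)\,g_k\,d\pi\right|\le\alpha .
\end{equation}

Suppose $\theta$ is within $h_0$ of a point $y\in\C$. For $z\ge f(\theta)/B$ we have $e^{-V}\ge(1-\alpha/B)^B\ge1-\alpha$. Together with Lemma~\ref{lem:pi}, this has two consequences. First, the density drawn in Step 1 is at most $4e^{2M+2}(D/h_0)^p\le e^{B/16}$. Second, $\pi^\theta(\theta)=e^{\pm O(\alpha)}\mu(y)$. In particular, the event $E_y=\{|\theta-y|\le h_0\}$ has $\pi(E_y)=\Omega(e^{-M}(h_0/D)^p)\ge e^{-B/16}$.

We may thus apply \eqref{eq:pair} with $b=\mathbf 1_{E_y}/\pi(E_y)$. At every $y\in\C$, the point drawn in Step 3 has Lebesgue density $(1\pm\alpha)\pi(E_y)/\mathrm{vol}(h_0\Ball)=e^{\pm O(\alpha)}\mu(y)$. Integrating over $\C$ and normalizing gives both claims.
\end{proof}

\begin{thm}[Running time]\label{thm:time}
$\A_{\sf billiard}$ can be implemented with $O((p+M)\sigma\log^4N)$ queries in expectation and $O(p)$ arithmetic operations per query.
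\end{thm}
\begin{proof}
By Theorem~\ref{thm:dist}, it suffices to consider one pass. The law of the state is at most $e^B\pi$ at all times. Hence $\E|v|^2=O(B)$ and, by Lemma~\ref{lem:pi}, $\E|x-x_c|^2=O(\sigma^2B)$. Apply \eqref{eq:evol} with $b=1$ and $\Psi=\ip{x-x_c}v$:
\[
\frac d{dt}\E\Psi=\E\left[|v|^2-B(z-2)\right]-2\gamma\,\E\Psi-\int(s-s')\ip{x-x_c}\omega\,a\,d\Jw .
\]
At a bounce, $s>0$, the mean of $-s'$ exceeds $1$, and $\ip{x-x_c}\omega\ge1$ by \eqref{eq:sep}. So the last integral is at least the expected bounce rate. Since $z\ge-2$ and $|\E\Psi|=O(\sigma B)$, integrating over time shows that the expected number of bounces is $O(Bt_*+\sigma B)=O(Bt_*)$. The expected number of refreshes is $\Lambda t_*=O(Bt_*)$.

By Lemma~\ref{lem:flight}, the expected number of queries is $O(Bt_*\log N)$. Finally, $t_*=O(\sigma\log^2N)$.
\end{proof}

\section{Space-Time Transport and the Proof of Proposition~\ref{prop:hyper}}\label{sec:hyper}

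In this section, the constants hidden in $O(\cdot)$ do not depend on $c_0$ or $C_0$. Replace $a$ by $(1-e^{-B})a+e^{-B}$, and do the same for $b$. It then suffices to prove that
\begin{equation}\label{eq:goal}
\log\Xi\le O(c_0),\qquad\text{where }\ \Xi=\int b\,Pa\,d\pi\ \text{ and }\ e^{-B}\le a,b\le e^B .
\end{equation}
Run the process on $[-\tau,\tau]$. Define $a_t$ and $b_t$ as in Lemma~\ref{lem:evol}, with $a_{-\tau}=a$ and $b_\tau=b$. Both are densities with values in $[e^{-B},e^B]$, and $\int a_tb_t\,d\pi=\Xi$ for all $t$. Put
\[
q=\frac{a_tb_t}{\Xi},\qquad j=\frac{a_tb_t'}{\Xi},\qquad Q_t=q\pi .
\]
Thus $Q_t$ is the law at time $t$ of the trajectory reweighted by $b(\xi_\tau)$, and $jJ$ is its jump intensity. Note that $e^{-3B}\le q\le e^{3B}$.

By the chain rule, $H_t=\KL(Q_t\|\pi)$ splits as $H^x_t+H^v_t$. Here $H_t^x=\KL(Q_t^x\|\pi^x)$, and $H_t^v$ is the mean relative entropy of $v$ given $x$ with respect to the standard Gaussian. Define the \emph{entropy production} and the \emph{wall impulse}
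\[
\cE_t=\int\left(\psi(j,q)+\psi(j,q')\right)dJ,\qquad\cW_t=\int(s-s')\,j\,d\Jw .
\]
Let $w(t)\propto e^{-|t|/T}$ be a probability density on $[-\tau,\tau]$, so that $w(\pm\tau)\le1/(TB^3)$. A bar denotes the average over $t\sim w$. We first reduce \eqref{eq:goal} to a comparison of $\bar H$ with $\bar\cE$.

\begin{lem}\label{lem:reduce}
$\log\Xi\le\bar H-T\bar\cE+O(c_0)$.
\end{lem}
\begin{proof}
Let $A_t=\KL(Q_t\|b_t\pi)=\E_{Q_t}\log(a_t/\Xi)$ and $A_t^*=\KL(Q_t\|a_t\pi)=\E_{Q_t}\log(b_t/\Xi)$. Both lie in $[0,2B]$, and $H_t=A_t+A_t^*+\log\Xi$. Lemma~\ref{lem:evol}, with $\Psi=\log b_t$ and then $\Psi=\log a_t$, gives
\[
\frac{dA_t^*}{dt}=\int\Big(q-j+j\log\frac jq\Big)dJ,\qquad\frac{dA_t}{dt}=\int\Big(j-q'-j\log\frac j{q'}\Big)dJ .
\]
Hence $\cE_t=\frac d{dt}(A_t^*-A_t)$. Integrate by parts against $w$ and use $|\dot w|=w/T$:
\[
\bar\cE\le4Bw(\tau)+\frac{\bar A+\bar A^*}T\le\frac{4B^{-2}+\bar H-\log\Xi}T .\qedhere
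\]
\end{proof}

\subsection{What Entropy Production Controls}

The next three lemmas hold at each fixed time, so we omit $t$. By \eqref{eq:psi},
\begin{equation}\label{eq:hell}
\int(\sqrt q-\sqrt{q'})^2\,d\Jr\le2\cE .
\end{equation}

\begin{lem}[Velocity]\label{lem:vel}
$H^v\le6\cE/\gamma$.
\end{lem}
\begin{proof}
Let $g_x$ be the $Q$-conditional density of $v$ given $x$, relative to the standard Gaussian. Then $g_x\le e^{4B}=e^{1/\beta}$. For $0<g\le e^{1/\beta}$,
\[
(1-\beta)g+\beta-g^{1-\beta}\ge\tfrac\beta6\,(g\log g-g+1),
\]
because both sides vanish to first order at $g=1$ and their second derivatives are ordered. Let $v,v'$ be standard Gaussians with correlation $r$. Since $1+r=2(1-\beta)$, Nelson's inequality gives
\[
\E\sqrt{g_x(v)g_x(v')}\le\big(\E g_x^{1-\beta}\big)^{1/(1-\beta)}\le\E g_x^{1-\beta}\le1-\tfrac\beta6\,\E[g_x\log g_x].
\]
Averaging over $x\sim Q^x$ shows that the left side of \eqref{eq:hell} is at least $2\Lambda\beta H^v/6$. Finally, $\Lambda\beta=\gamma$.
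\end{proof}

\begin{lem}[Friction]\label{lem:fric}
If $u=u(x)$ is a vector field with $|u|\le11\sigma\sqrt B$, then
\[
\int\ip u{v'-v}\,j\,d\Jr\le\cE/\gamma+4\gamma^2\,\E_Q|u|^2 .
\]
\end{lem}
\begin{proof}
Write $\gamma\ip u{v'-v}=Y+Y^*$, where
\[
Y=\frac{\gamma\ip u{v'-rv}}{1+r},\qquad Y^*=-\frac{\gamma\ip u{v-rv'}}{1+r}.
\]
Under $\Jr/\Lambda$, the variable $Y$ given $\xi$ is a centered Gaussian of variance at most $2\beta\gamma^2|u|^2$. So is $Y^*$ given $\xi'$. Apply \eqref{eq:psi} to $jY$ with reference value $q$, and to $jY^*$ with reference value $q'$. This gives
\[
\int(Y+Y^*)\,j\,d\Jr\le\cE+2\Lambda\,\E_Q\big[e^{\beta\gamma^2|u|^2}-1\big]\le\cE+4\gamma^3\,\E_Q|u|^2,
\]
where we used $\beta\gamma^2|u|^2\le1$.
\end{proof}

From now on, let $\eta=c_0/B$.

\begin{lem}[Energy in the wall]\label{lem:wall}
$\E_QV\le9\cE/\gamma+\eta\cW+2e^{-B}$.
\end{lem}
\begin{proof}
Let $s_0=\sqrt\beta/2$. Split the states with $x\notin K$ into $E_0=\{|s|\le s_0\}$ and $E_1=\{|s|>s_0\}$. A refresh adds Gaussian noise of variance at least $2\beta$ to $rs$, so it moves a state of $E_0$ into $E_1$ with probability at least $1/2$. By \eqref{eq:hell} and the inequality $q\le2q'+2(\sqrt q-\sqrt{q'})^2$,
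\[
\frac\Lambda2\,Q(E_0)\le\int_{E_0\times E_1}q\,d\Jr\le4\cE+2\Lambda\,Q(E_1).
\]
To bound $Q(E_1)$, use the marginals of $\Jw$ and $|\nabla V|\ge1/\kappa$. By \eqref{eq:psi}, $q\le2j+2\psi(j,q)$, and likewise for $q'$. Thus
\[
\frac{s_0}\kappa\,Q(E_1)\le\int\left(q\mathbf 1_{s>s_0}+q'\mathbf 1_{s'<-s_0}\right)d\Jw\le2\cE+\frac{2\cW}{s_0}.
\]
Lemma~\ref{lem:pi} and $q\le e^{3B}$ give $\E_Q(V-4B)_+\le2e^{-B}$. Therefore
\[
\E_QV-2e^{-B}\le4B\Big(\frac{8\cE}\Lambda+5Q(E_1)\Big)\le\frac{8\cE}\gamma+160\kappa B^{3/2}\cE+640\kappa B^2\cW .
\]
The claim follows from the choice of $\kappa$.
\end{proof}

\subsection{Controlling the Position}

We transport the position to a copy of the equilibrium distribution that stays away from the wall. Let $X$ have density proportional to $e^{-Bz}$ on $K\cap\{z\le7\}$, and let $\nu$ be the law of $x_c+(1-\eta)(X-x_c)$. The support of $\nu$ is compact and convex, and its $\eta$-neighborhood lies in $K$. The condition $z\le7$ removes at most a fraction $e^{-6B}$ of $Z_0$. Comparing densities and using Lemma~\ref{lem:pi},
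\begin{equation}\label{eq:nu}
\KL(\nu\|\pi^x)\le2d\eta+3B\eta+\zeta+2e^{-6B}=O(c_0).
\end{equation}

\begin{lem}\label{lem:T2}
$W_2^2(Q_t^x,\nu)=O(\sigma^2)\,(1+H_t^x)$.
\end{lem}
\begin{proof}
Under both distributions $\E z^2=O(1)$, by Lemma~\ref{lem:pi} and $q\le e^{3B}$. So it suffices to couple the $\theta$-marginals. We have $W_2(\nu^\theta,\mu)\le\eta D+De^{-3B}=O(\sigma)$. The map in Lemma~\ref{lem:pi} moves points by at most $\kappa D\le1$. It takes $Q_t^\theta$ to a distribution $\rho$ with $\KL(\rho\|\mu)\le H_t^x+\zeta$. Apply (A3) to $\rho$.
\end{proof}

\begin{lem}[Position]\label{lem:pos}
$\bar H^x\le56\,\bar\cE/\gamma+O(c_0)$.
\end{lem}
\begin{proof}
In this proof, $\E$ is the expectation over $t\sim w$ and $(x,v)\sim Q_t$. Consider the following two probability densities on $\re^{1+d}$:
\[
m(t,x)=w(t)\,Q_t^x(x),\qquad m_0(t,x)=w(t)\,\nu(x).
\]
Let $\Phi(t,x)$ be the Brenier potential from $m$ to $m_0$. Put $\hat x=(\theta,\min\{z,7\})$, and define
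\[
u_0=t-\partial_t\Phi,\qquad u=\hat x-\nabla_x\Phi,\qquad\Psi=w(t)\left(u_0+\ip uv\right).
\]
Then $|u_0|\le2\tau$ and $|u|\le2D+9\le11\sigma\sqrt B$. Let $S=S(t,x)$ be the conditional second moment matrix of the vector $(1,v)$ given $(t,x)$.

\mypar{Testing the evolution} We claim that
\begin{equation}\label{eq:virial}
\E\,\mathrm{tr}(S\nabla^2\Phi)\le1+\E|v|^2-B\,\E u_z+\E\Big[\frac{\dot w}w(u_0+\ip uv)\Big]+\frac{\bar\cE}\gamma+4\gamma^2\E|u|^2-\eta\bar\cW+O(c_0).
\end{equation}
Suppose first that $\Phi$ is smooth. Along a flight, the derivative of $u_0+\ip uv$ is at most
\[
1+|v|^2-(1,v)^\top\nabla^2\Phi\,(1,v)-Bu_z .
\]
At a bounce, $\ip uv$ changes by $-(s-s')\ip u\omega$. If $z\le7$, then $\hat x=x$. If $z>7$, then the active branch of $F$ is $\phi$, so $\omega_z=0$. In both cases $\ip u\omega=\ip{x-\nabla_x\Phi}\omega\ge\eta$, by \eqref{eq:sep}. Refreshes are bounded by Lemma~\ref{lem:fric}. At $t=\pm\tau$, the mean of $|\Psi|$ is $w(\tau)\cdot O(\tau+\sigma B)=O(c_0)$. Dividing \eqref{eq:evol} by $\Xi$ and integrating over $[-\tau,\tau]$ gives \eqref{eq:virial}.

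Apart from smoothness, this argument used only that $\nabla\Phi$ takes values in the convex set $[-\tau,\tau]\times\mathrm{supp}\,\nu$. So it applies to every mollification of $\Phi$. The gradients of the mollifications converge boundedly and almost everywhere to $\nabla\Phi$. Their Hessians are positive semidefinite and converge almost everywhere to the Alexandrov Hessian. Fatou's lemma on the left and dominated convergence on the right give \eqref{eq:virial} in general.

\mypar{The Hessian term} Let $\Theta$ be the conditional covariance of $v$ given $(t,x)$, so that $\det S=\det\Theta$. Applying $\lambda\ge1+\log\lambda$ to the eigenvalues of $S\nabla^2\Phi$ gives
\[
\mathrm{tr}(S\nabla^2\Phi)\ge1+d+\log\det\Theta+\log\det\nabla^2\Phi .
\]
Gaussians maximize entropy for a given covariance, so $\E[|v|^2-d-\log\det\Theta]\le2\bar H^v$. Next we use the Monge--Amp\`ere equation, the formula $\log\pi^x=-Bz-V-\log Z$, and the fact that $V=0$ on the support of $\nu$:
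\begin{align*}
\E\log\det\nabla^2\Phi&=\int m\log m-\int m_0\log m_0\\
&=\bar H^x-\KL(\nu\|\pi^x)-B\,\E[z-\partial_z\Phi]-\E V .
\end{align*}
Here $z-\partial_z\Phi=u_z+(z-7)_+$, and $B\,\E(z-7)_+\le2e^{-3B}$ by Lemma~\ref{lem:pi}. With \eqref{eq:nu}, we obtain
\begin{equation}\label{eq:hess}
\E\,\mathrm{tr}(S\nabla^2\Phi)\ge1+\E|v|^2-B\,\E u_z+\bar H^x-2\bar H^v-\E V-O(c_0).
\end{equation}

\mypar{The weight term} We have $\dot w/w=-\mathrm{sign}(t)/T$. Both $t$ and $\partial_t\Phi$ have law $w$, so
\[
\E[(\dot w/w)\,u_0]\le\left(\E|\partial_t\Phi|-\E|t|\right)/T=0 .
\]
The conditional mean $\bar v$ of $v$ given $(t,x)$ satisfies $\E|\bar v|^2\le2\bar H^v$. Since $1/T\le\gamma$, we get $\E[(\dot w/w)\ip uv]\le\gamma^2\E|u|^2+\bar H^v$.

\mypar{Conclusion} Substitute these two bounds and \eqref{eq:hess} into \eqref{eq:virial}, and then apply Lemmas~\ref{lem:vel} and~\ref{lem:wall}:
\begin{align*}
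\bar H^x&\le3\bar H^v+(\E V-\eta\bar\cW)+\bar\cE/\gamma+5\gamma^2\E|u|^2+O(c_0)\\
&\le28\,\bar\cE/\gamma+5\gamma^2\E|u|^2+O(c_0).
\end{align*}
Since $\partial_z\Phi\le7$, we have $|u|\le|x-\nabla_x\Phi|$, so $\E|u|^2\le W_2^2(m,m_0)$. One coupling of $m$ and $m_0$ keeps $t$ fixed and couples $Q_t^x$ with $\nu$. Hence Lemma~\ref{lem:T2} gives $5\gamma^2\E|u|^2=O(c_0^2)(1+\bar H^x)$. For small $c_0$, the coefficient of $\bar H^x$ is at most $1/2$. Since $\bar H^x\le3B$ is finite, the lemma follows.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:hyper}:} Lemmas~\ref{lem:vel} and~\ref{lem:pos} give $\bar H\le62\,\bar\cE/\gamma+O(c_0)=T\bar\cE+O(c_0)$. Lemma~\ref{lem:reduce} then gives \eqref{eq:goal}. \qed

\section{Isotropic Distributions and $(\eps,0)$-private Optimization}\label{sec:apps}

We begin with the values of $\sigma$ quoted in the introduction.

\begin{lem}\label{lem:sigma}
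Assumption (A3) holds with $\sigma^2=O(1+D\sqrt\lambda\log(2p))$, where $\lambda$ is the largest eigenvalue of the covariance of $\mu$. If $f$ is $\Delta$-strongly convex on $\C$, it holds with $\sigma^2=\max\{1,2/\Delta\}$.
\end{lem}
\begin{proof}
Klartag~\cite{Kla23} proved that the Poincar\'e constant of a log-concave distribution is $C_P=O(\lambda\log(2p))$. By Bobkov, Gentil and Ledoux~\cite{BGL01}, a Poincar\'e inequality implies that every $\rho$ has a coupling $(X,Y)$ with $\mu$ such that
\[
\E\min\left\{|X-Y|^2/C_P,\ |X-Y|/\sqrt{C_P}\right\}=O(\KL(\rho\|\mu)).
\]
If the right side is finite, then $|X-Y|\le D$. So $W_2^2(\rho,\mu)=O(C_P+D\sqrt{C_P})\,\KL(\rho\|\mu)$, and the first claim follows from $\lambda\le D^2$. The second claim is Talagrand's inequality $W_2^2\le(2/\Delta)\KL$ for strongly log-concave distributions~\cite{OV00}.
\end{proof}

A convex body whose uniform distribution has identity covariance contains a unit ball and has diameter $O(p)$~\cite{KLS95}. This gives the first row of Table~\ref{tab}. The third row is the case $\Delta=1$ and $M=O(p)$.

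We also need a standard tail bound. Let $\theta^*$ minimize $f$ on $\C$, and put $g=f-f(\theta^*)$. Since $g((\theta+\theta^*)/2)\le g(\theta)/2$, we have $\int_\C e^{-g/2}\le2^p\int_\C e^{-g}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\mu(f>f(\theta^*)+t)\le2^pe^{-t/2}.
\end{equation}

\subsection{Near-Isotropic Log-Concave Distributions}

\begin{thm}
Let $f,\phi$ be convex and $L$-Lipschitz, with $\phi\ge\dist(\cdot,\C)$ outside the possibly unbounded set $\C=\{\phi\le0\}$. Suppose $\mu\propto e^{-f}\mathbf 1_\C$ has mean zero and covariance between $I/2$ and $2I$. Then $\tilde O(p^{5/4})$ queries in expectation suffice to sample from a distribution $\hat\mu\le e^\alpha\mu$.
\end{thm}
\begin{proof}
We may assume that $\alpha$ is below a small constant. For a large constant $C_1$, let $R=C_1\sqrt p\log(1/\alpha)$ and $M'=C_1(p+\log(1/\alpha))$. Define
\[
G(\theta)=\max\{\phi(\theta),\ |\theta|-R,\ f(\theta)-f(0)-M'\},\qquad\C'=\{G\le0\}.
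\]
Then $0\in\C'$. We use three standard properties of near-isotropic log-concave distributions~\cite{LV07}: the norm has an exponential tail at scale $\sqrt p$, unit linear forms have bounded fourth moments, and the support contains a ball of constant radius.

The first property and \eqref{eq:tail} give $\mu(\C')\ge1-\alpha/4$. By the second, $\mu'=\mu(\cdot\mid\C')$ has covariance between $I/4$ and $4I$. By the third, $\C'$ contains a ball $\theta_c+r_0\Ball$ for an absolute constant $r_0\le1$. Jensen's inequality and \eqref{eq:tail} give $f(0)\le\E_\mu f\le\min_\C f+O(p)$. So the range of $f$ on $\C'$ is $O(M')$.

It remains to supply a constraint function. If $G(\theta)=t>0$, then $\theta$ is within distance $Rt$ of each of the three sets that define $\C'$. (For the third set, multiply $\theta$ by $M'/(M'+t)$.) Each set contains $\theta_c+r_0\Ball$, so $\theta_c+(\theta-\theta_c)/(1+Rt/r_0)$ lies in all three. Hence $\dist(\theta,\C')\le(2R^2/r_0)\,G(\theta)$.

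After rescaling by a constant, $\mu'$ satisfies (A1)--(A3) with $M=\tilde O(p)$ and, by Lemma~\ref{lem:sigma}, $\sigma=\tilde O(p^{1/4})$. Apply Theorem~\ref{thm:main} to $\mu'$ with accuracy $\alpha/2$.
\end{proof}

\subsection{Efficient Implementation of the Exponential Mechanism}

Let $\eL(\theta)=\sum_{i=1}^n\ell(\theta;d_i)$, where each loss is convex and $1$-Lipschitz on $\re^p$. Losses defined only on the constraint set can be extended as in \cite{BST14}. The constraint set $\C_0$ is any closed convex set of diameter at most $1$, given by a projection oracle.

\begin{thm}
For $\eps\le1$, there is an algorithm with the following guarantees.
\begin{enumerate}
\item \mypar{Privacy} Its output is $\eps$-differentially private.
\item \mypar{Utility} Its output $\theta^{priv}\in\C_0$ satisfies $\E\,\eL(\theta^{priv})-\min_{\C_0}\eL=O(p/\eps)$.
\item \mypar{Running time} In expectation, it uses $\tilde O(p+\eps n)$ projections and first-order queries to $\eL$.
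\end{enumerate}
\end{thm}
\begin{proof}
Fix $\theta_0\in\C_0$. Let $\C=\theta_0+\Ball$, $U=\eL+n\,\dist(\cdot,\C_0)$ and $f=\eps U/8$. Apply Theorem~\ref{thm:main} with $M=\eps n/2$, $\sigma=2$ and $\alpha=\eps/10$. Output the projection of the sample $\theta$ onto $\C_0$. The running time is immediate.

Replacing one record changes $f-f(\theta_0)$ by at most $\eps/4$ on $\C$, so it moves $\mu$ by at most $\eps/2$ in $\Dist$. The output is therefore $(\eps/2+2\alpha)$-private.

For utility, $\eL(\theta^{priv})\le U(\theta)$ and $\min_\C U\le\min_{\C_0}\eL$. By \eqref{eq:tail} and $\hat\mu\le e^\alpha\mu$, we have $\E\,U(\theta)-\min_\C U=O(p/\eps)$.
\end{proof}

\mypar{Note} The excess risk is also at most $n$, so it matches the lower bound $\Omega(\min\{n,p/\eps\})$ of \cite{BST14} up to a constant factor.

\section{Lower Bound on Query Complexity}\label{sec:lower}

\begin{thm}
Consider the instances with $M=2p$, $\sigma=\sqrt2$ and $L=2\sqrt p$. Any algorithm that samples from each of them within total variation distance $1/4$ makes $\Omega(p/\log p)$ queries in expectation on some instance.
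\end{thm}
\begin{proof}
Let $m=\lfloor p/2\rfloor$, and let $y_1,\dots,y_m$ be independent uniform unit vectors. Take $\theta_0=0$ and
\[
\phi(\theta)=2\sqrt p\left(\max\left\{\frac{|\theta|}{2\sqrt p},\ \max_i|\ip{y_i}\theta|\right\}-1\right).
\]
Let $f(\theta)=|\theta|^2/2$ for $|\theta|\le2\sqrt p$, continued linearly in $|\theta|$ with slope $2\sqrt p$. Then (A1)--(A3) hold.

Consider the standard Gaussian conditioned on the $m$ slabs alone. Its component orthogonal to all the $y_i$ is still standard Gaussian, so $|\theta|\ge\sqrt p/2$ with probability $1-o(1)$. It is centered and $1$-strongly log-concave, so $\E|\theta|^2\le p$, and $|\theta|\le2\sqrt p$ with probability at least $3/4$. Call a point \emph{good} if it lies in $\C$ and has norm at least $\sqrt p/2$. It follows that a sample from $\mu$ is good with probability $1-o(1)$. An algorithm that makes at most $k/4$ queries in expectation must therefore output a good point within $k$ queries with probability at least $1/2-o(1)$.

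Fix the coins of the algorithm. Each answer is determined by the query, an index $i\in\{0,\dots,m\}$ that attains the maximum, and the vector $y_i$ if $i\ge1$. For a fixed sequence of $k$ indices, the resulting output depends only on the vectors named in that sequence. If the output has norm at least $\sqrt p/2$, it lies in each of the other slabs independently with probability at most an absolute constant $c<1$. By a union bound, the success probability is at most $(m+1)^kc^{m-k}$. This is $o(1)$ unless $k=\Omega(p/\log p)$.
\end{proof}

\appendix

\section{Exact Simulation of a Flight}\label{app:flight}

\begin{lem}\label{lem:flight}
Suppose the initial law is at most $e^B\pi$. The billiard process can be simulated exactly up to time $t_*$, with an expected number of queries that is $O(\log N)$ times the expected number of flights.
\end{lem}
\begin{proof}
Consider one flight $x(t)$. Let $t_0\le t_*$ be the time until the next refresh or the end of the run. Along the flight, $\theta(t)$ is linear and $z(t)$ is concave, so $V(x(t))$ is convex. Hence the bounce rate $\lambda(t)=\ip{v(t)}{\nabla V(x(t))}_+$ is nondecreasing, where we set $\lambda=\infty$ once $F\ge\kappa$. One query gives one value of $\lambda$.

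We search an interval $I=[t_1,t_2]$ as follows, beginning with $[0,t_0]$. If $|I|\lambda(t_2)\le1$, draw a Poisson process of rate $\lambda(t_2)$ on $I$, keep each point $t$ with probability $\lambda(t)/\lambda(t_2)$, and return the first point kept. Otherwise split $I$ in half, search the left half, and search the right half only if nothing was found. This is Poisson thinning on consecutive intervals, so it finds the first bounce exactly. Its expected cost is $O(1)$ times one plus the expected number of splits.

Fix a level of the recursion, with intervals of length $h$. Let $I_h$ be the first interval at this level that meets the splitting condition, if there is one. Every later interval has integrated rate greater than $1$. So the expected number of splits at this level is at most three times the probability that $I_h$ is visited.

Let the flight end at time $\hat t$ in the state $(x,v)$, just before any jump. If $I_h$ is visited, then $h\lambda(\hat t+h)>1$, where $\lambda$ refers to the continued flight. We have $\kappa-F(x)_+=\kappa e^{-V(x)/B}$. During the next unit of time, $F$ changes at speed at most $G=2L(|v|+B)$. Thus $h\lambda(\hat t+h)\le1$ whenever $h\le\kappa e^{-V(x)/B}/(2BG)$. The number of levels at which $I_h$ is visited is therefore
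\[
O\big(\log N+\log(1+|v|)+V(x)/B\big).
\]
This is $O(\log N)$ unless $|v|^2>16B$ or $V(x)>4B$.

It remains to bound the contribution of these exceptional flights. The end states of flights have intensity at most $e^B\big(1+t_*(\Lambda+|v||\nabla V|)\big)\pi$, and $|\nabla V|\le N^{O(1)}e^{V/B}$. By the Gaussian tail of $v$ and the tail of $V$ in Lemma~\ref{lem:pi}, their total expected contribution is at most $N^{O(1)}e^{B}e^{-2B}=O(1)$.
\end{proof}

\section{Exact Sampling in Expected Polynomial Time}\label{app:exact}

G\"obel, Liu, Manurangsi and Pappik~\cite{GLMP24} make a rapidly mixing finite chain exact by adding a rarely used brute-force correction. We observe that their method extends to continuous log-concave distributions.

\begin{thm}
Under (A1)--(A3), one can sample exactly from $\mu$ in expected time polynomial in $p,M,\sigma$ and $L$, using only values of $f$ and $\phi$.
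\end{thm}
\begin{proof}
Let $D_0=5\sigma\sqrt{p+M}\ge D$, $G=2(p+LD_0)$ and $U=f+G\phi_+$. By (A1), $\{\phi\le t\}$ lies in the dilate of $\C$ by $1+t$ about $\theta_c$. So $\int_{\phi\le t}e^{-f}\le e^{Gt/2}\int_\C e^{-f}$. Integrating this against $Ge^{-Gt}dt$ gives $\int e^{-U}\le2\int_\C e^{-f}$.

Divide the cube of edge $2D_0$ centered at $\theta_0$ into $m$ equal cells of inverse-polynomial width, small enough that $U$ varies by at most $1/4$ on each cell. Let $\varpi\propto e^{-U}$ be the distribution on their centers. We use the following fact about the nearest-neighbor walk of \cite{AK91}, established in the proof of Lemma~6.1 of \cite{BST14}. For every $\delta\in(0,1)$, after $t=\mathrm{poly}(p,D_0,GL)\log(2/\delta)$ steps from a fixed start, its law $\hat\varpi$ satisfies $\Dist(\hat\varpi,\varpi)\le\delta$. Take $\delta=1/m$. Since $\log m$ is polynomial, so is $t$.

With probability $e^{-\delta}$, run the walk. Otherwise, compute $\varpi$ and $\hat\varpi$ explicitly with $O(mpt)$ operations, and sample from $(\varpi-e^{-\delta}\hat\varpi)/(1-e^{-\delta})$. The resulting center $y$ has law exactly $\varpi$, and the expected cost is $O(pt)$.

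Finally, draw $\theta$ uniformly from the cell of $y$, and accept it with probability $\mathbf 1_\C(\theta)\,e^{U(y)-U(\theta)-1}$. An accepted point has law exactly $\mu$. The acceptance probability is at least $e^{-2}/2$, so a constant number of repetitions suffices in expectation.
\end{proof}

\end{document}
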